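# Sharp Outlier Thresholds for Penalized Semidefinite Clustering of the Degree-Corrected Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Qian, Chen and Minca cluster the degree-corrected stochastic block model with outliers by a semidefinite program whose diagonal is penalized according to degree. We determine how many outliers this approach tolerates, with the sharp constant, in the balanced model with small contrast $\varepsilon$. The threshold is $d_{\min}\varepsilon^2$ for their penalty, and no function of the degrees does better. Over all label-invariant diagonal penalties, however they are computed from the graph, the threshold is $\bar d\varepsilon^2$, and we give a penalty that attains it. Here $d_{\min}$ and $\bar d$ are the minimum and average expected degrees. The transition is abrupt. Just above $d_{\min}\varepsilon^2$, the outliers can make their program merge a prescribed set of inliers taken from different clusters. In sparse graphs, polylogarithmically many outliers merge $n/\mathrm{polylog}(n)$ inliers.

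## 1 Introduction

Semidefinite programs (SDPs) are a standard tool for clustering networks, in part because they withstand deviations from the model. Cai and Li (2015) showed that an SDP with a trace penalty recovers all inliers of a stochastic block model to which arbitrary outlier nodes have been added. Chen, Li and Xu (2018) treated the degree-corrected model of Karrer and Newman (2011) by relaxing modularity maximization. Qian, Chen and Minca (2019), henceforth QCM, combined the two settings. Their program penalizes each diagonal entry in proportion to the degree of the node.

Later work on corrupted graphs has mostly bounded the fraction of misclassified nodes, using other algorithms (Liu and Moitra, 2022; Ding et al., 2025; Hopkins et al., 2026). Necessary conditions for an SDP to be exact are known in models without adversarial nodes (Hajek, Wu and Xu, 2016; Amini and Levina, 2018; Guo, Fang and Lu, 2026). Zurek and Chen (2023) describe the fractional solutions that mid-sized clusters produce under a trace penalty. To our knowledge, no converse is known for the outlier conditions of Cai and Li or of QCM.

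Let $\varepsilon$ be the ratio of the second to the first eigenvalue of the connectivity matrix. The guarantee of QCM allows $O(d_{\min}\varepsilon^2)$ outliers. However, every inlier has at least about $d_{\min}\varepsilon$ more neighbors in its own cluster than in any other. The two quantities are far apart when the clusters are many or weakly separated. This raises three questions.

- **Analysis:** Is the second factor of $\varepsilon$ an artifact of the proof?
- **Penalty:** Could a better penalty, computed from the whole graph, remove it?
- **Rounding:** When the solution stops being exact, is it still entrywise close to the truth?

### 1.1 Our Contributions

All three answers are negative.

(1) With suitable tuning, the program of QCM is exact with up to $(1-\eta)d_{\min}\varepsilon^2$ outliers, for any fixed $\eta>0$. Their condition on the largest degree is not needed. With $(1+\eta)d_{\min}\varepsilon^2$ outliers, every degree-based penalty fails under every tuning.

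(2) A penalty that weights each neighbor by its inverse degree tolerates $(1-\eta)\bar d\varepsilon^2$ outliers. No label-invariant penalty tolerates $(1+\eta)\bar d\varepsilon^2$. The optimal tolerance is therefore the Kesten–Stigum ratio of the homogeneous model with the same average degree. The extremal outliers are copies of one inlier. They are easy to find, but they cannot be penalized without also penalizing the original.

(3) Above the thresholds, the entrywise error is of constant order. We compute how far a copied inlier moves out of its cluster. We also show that outliers can act through two layers of inliers to merge a prescribed set of nodes, which may be far larger than the set of outliers.

These limits belong to the relaxation. For a fixed number of clusters, adding triangle inequalities makes it exact with any $o(d_{\min}\varepsilon)$ outliers.

### 1.2 Notation

We write $X\succeq0$ for positive semidefiniteness, and $\le$ between matrices is entrywise. The identity and all-one matrices are $I$ and $J$, and $e_a$ is a standard basis vector. Limits are taken as $n\to\infty$, and "with high probability" means with probability $1-o(1)$. The letter $c$ denotes positive constants that may change from line to line. All $o(\cdot)$ terms are bounded by deterministic sequences, uniformly over nodes, outlier edges, penalties and solutions. For vectors they refer to the Euclidean norm.

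## 2 Problem Setup

The graph has $N=n+m$ nodes. The set $\mathcal I$ of $n$ inliers is divided into clusters $C_1,\dots,C_r$, where $r\ge2$. Inlier $i$ lies in cluster $a(i)$ and has weight $\theta_i$. Distinct inliers are joined independently with probability
$$P_{ij}=\theta_i\theta_jB_{a(i)a(j)}.$$
We use the balanced model of Chen, Li and Xu (2018). Thus $B_{aa}=p$, $B_{ab}=q<p$ for $a\ne b$, and every cluster has total weight $G$. Cluster sizes may differ. We scale the weights so that $\min_i\theta_i=1$, and assume $p\max_i\theta_i^2\le1$.

An adversary sees the inlier graph and adds $m$ outliers with arbitrary edges. Up to an unknown permutation, the adjacency matrix is
$$A=\begin{bmatrix}K&Z\\Z^T&W\end{bmatrix},$$
where $K$ is the inlier block. The index $o$ always denotes an outlier, and $d$ is the degree vector of $A$.

A matrix $X\in\mathbb R^{N\times N}$ is *exact* if $X_{ij}=\mathbf 1\{a(i)=a(j)\}$ for all inliers $i,j$. This is the conclusion of the main theorem of QCM.

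## 3 Algorithm: Convex Relaxations with a Diagonal Penalty

For $\lambda\ge0$ and a penalty $\phi\in\mathbb R_+^N$, put
$$M=A-\lambda dd^T,\qquad Q=M-\operatorname{diag}(\phi).$$
We study the program
$$\max\ \langle Q,X\rangle\quad\text{subject to}\quad X\succeq0,\quad 0\le X\le J.\tag{3.1}$$
Both $\lambda$ and $\phi$ may depend on the graph and on the model parameters.

We call $\phi$ *degree-based* if it takes equal values on nodes of equal degree. We call it *invariant* if it takes equal values on nodes with the same neighborhood. Exchanging two such nodes is an automorphism, so every deterministic rule that ignores the node labels gives an invariant penalty.

Let $H=(p+(r-1)q)G$ and $d_j^*=\max\{d_j,H\}$. The penalty of QCM is
$$\phi_j=\alpha d_j^*.\tag{3.2}$$
We also introduce the *reweighted* penalty
$$\phi_j=\alpha\max\Big\{\bar d\sum_k\frac{A_{jk}}{d_k^*},\ H\Big\},\tag{3.3}$$
where $\bar d=\bar\theta H$ and $\bar\theta=rG/n$ is the mean weight. The two penalties nearly agree on inliers. The second is larger on a node that attaches selectively to nodes of low degree.

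## 4 Theoretical Guarantees and Lower Bounds

### 4.1 Additional Notations and Preliminary Facts

- $d_{\min}=H$ and $\bar d$ are, up to an additive $1$, the minimum and average expected degrees in $K$.
- $\Delta=(p-q)G$ is the margin of a node of weight one, and $\varepsilon=\Delta/H$ is the contrast.
- The number $\sigma$ is defined by $\lambda H^2=p-\sigma(p-q)$. The range of $\lambda$ in QCM corresponds to $0<\sigma<1$.
- For $S\subseteq\mathcal I$, $e(j,S)$ is the number of neighbors of $j$ in $S$, and $\theta(S)=\sum_{i\in S}\theta_i$.

Throughout, we assume
$$p=O(q),\qquad \frac{H\varepsilon^2}{\log n}\to\infty,\qquad \bar\theta\varepsilon\to0,\qquad H=o(n/r).\tag{A}$$
The number of clusters may grow. We will often use the consequences
$$H\asymp rpG,\qquad \varepsilon=O(1/r),\qquad n\le rG,\qquad p\bar\theta\to0,\qquad \bar d\varepsilon^2=o(\Delta).$$

Some statements need one of the following conditions.

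**(L)** For every fixed $\eta>0$, each cluster contains $\Omega(n/r)$ nodes of weight at most $1+\eta$.

**(B)** The number $r$ is fixed, and $\lim_{\Theta\to\infty}\limsup_n n^{-1}\sum_i\theta_i\mathbf 1\{\theta_i>\Theta\}=0$.

For fixed $r$, both hold for constant weights and for Pareto weights of any shape greater than one. Under (B) we have $G\asymp n$ and $p\sim q\asymp H/n$.

### 4.2 Thresholds for Perfect Clustering

**Theorem 1.** *Fix $0<\tau<\sigma<1$ and $\eta\in(0,1)$, and let $\alpha=\tau\varepsilon$. Suppose that either*

*(a) $\phi$ is the penalty (3.2) and $m\le(1-\eta)\sigma\tau\,d_{\min}\varepsilon^2$, or*

*(b) $\phi$ is the penalty (3.3) and $m\le(1-\eta)\sigma\tau\,\bar d\varepsilon^2$.*

*Then with high probability, for every choice of the outlier edges, every solution of (3.1) is exact.*

The product $\sigma\tau$ can be taken arbitrarily close to one. The next theorem shows that both bounds are then sharp.

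**Theorem 2.** *Fix $\eta\in(0,1)$. The following hold with high probability.*

*(a) Under (L), one can add $\lceil(1+\eta)d_{\min}\varepsilon^2\rceil$ outliers so that, for every $\lambda$ and every degree-based $\phi$, no solution of (3.1) is exact.*

*(b) One can add $\lceil(1+\eta)\bar d\varepsilon^2\rceil$ outliers so that, for every $\lambda$ and every invariant $\phi$, no solution of (3.1) is exact.*

We compare these statements with the earlier guarantees.

- The second and sixth terms in the gap condition of QCM require $\alpha=O(\varepsilon)$ and $m=O(\alpha\Delta)$. Theorem 2(a) shows that the resulting bound $m=O(d_{\min}\varepsilon^2)$ is necessary.
- Their third term requires $\bar d\varepsilon^2=\Omega(\theta_{\max}^2\log n)$. Theorem 1 has no such dependence on $\theta_{\max}$.
- When $\theta\equiv1$, the proof of Theorem 2 remains valid with $d$ replaced by $H\mathbf 1$ in $M$. This gives the program of Cai and Li. Their bound $m=O(\Delta^2/(np))$ is therefore also necessary under (A).

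### 4.3 The Solution above the Threshold

Fix $0\le\tau<\sigma<1$. Call $\phi$ *moderate* if it is invariant and $\phi_j\le\tau\varepsilon d_j^*$ for all $j$. Some bound of this kind is unavoidable: by (6.6) below, exactness forces $\phi_i\le(\sigma+o(1))\varepsilon d_i^*$ for every inlier.

**Theorem 3.** *Assume (B) and $H=o(\varepsilon n)$, and fix $\rho>\sigma^2$. Let $h$ be an inlier of weight one, and add $\lceil\rho\bar d\varepsilon^2\rceil$ outliers with the same neighborhood as $h$. With high probability, for every moderate $\phi$, every solution of (3.1) satisfies*
$$\frac1G\sum_{j\in C_{a(h)}}\theta_jX_{hj}=\frac{\sigma^2}{\rho}+o(1).$$

On this graph both penalties of Theorem 1 are moderate, after an arbitrarily small increase of $\tau$. The penalty (3.2) with $\alpha\le\tau\varepsilon$ is moderate on every graph, so the following stronger failure applies to it.

**Theorem 4.** *Assume (B) and (L), and fix $\rho>\sigma^2$ and $\iota>0$. Let $U$ be any deterministic nonempty set of inliers with $\theta(U)=o(\varepsilon n/H^2)$. With high probability, one can add $\lceil\rho\,d_{\min}\varepsilon^2\rceil$ outliers with the following property. For every moderate $\phi$ and every solution $X$ of (3.1), there is a set $U'\subseteq U$ with $\theta(U')=(1-o(1))\theta(U)$ such that*
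$$X_{ii'}\ge1-\iota\quad\text{and}\quad\max_j|X_{ij}-X_{i'j}|\le\iota\qquad\text{for all }i,i'\in U'.$$
*If $\rho$ is large enough in terms of $\iota$, then also $G^{-1}\sum_{j\in C_b}\theta_jX_{ij}\le\iota$ for all $i\in U'$ and all $b$.*

The set $U$ may draw equally from all clusters. Thresholding $X$ at any level below $1-\iota$ then joins inliers from different clusters. The theorem concerns the matrix $X$, and it does not exclude a repair step that consults $A$ again. Indeed, a stronger relaxation succeeds on the same graphs.

**Proposition 5.** *Fix $r$ and $\sigma\in(0,1)$, and let $\phi=0$. Add to (3.1) the constraints $X_{jj}=1$ and $X_{ij}+X_{jk}-X_{ik}\le1$ for all $i,j,k$. If $m=o(d_{\min}\varepsilon)$, then with high probability, for every choice of the outlier edges, every solution is exact.*

Triangle inequalities have been used for modularity by Agarwal and Kempe (2008), and for semirandom partitioning by Makarychev, Makarychev and Vijayaraghavan (2012).

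## 5 An Example

Take two clusters, each with weights $\min\{(n/2k)^{1/1.7},n^{1/3}\}$ for $1\le k\le n/2$. These are truncated Pareto quantiles of shape $1.7$, a value used in the experiments of QCM, and $\bar\theta\to17/7$. Choose $p$ and $q$ so that $H=\log^{10}n$ and $\varepsilon=\log^{-4}n$.

| Program | Outliers tolerated |
|---|---|
| Best degree-based penalty, namely (3.2) | sharp threshold $\log^2n$ |
| Best invariant penalty, namely (3.3) | sharp threshold $\frac{17}{7}\log^2n$ |
| Triangle inequalities, no penalty | any $o(\log^6n)$ |

By Theorem 4, $\lceil\log^2n\rceil$ outliers make the first program merge almost all of any prescribed set of weight at most $n/\log^{25}n$. In that construction the degree of the outliers can be chosen freely within a factor of two. If $\theta(U)\le n^{1/4}$, it can be set equal to the degree of an inlier hub. Discarding nodes by degree then cannot remove the outliers without removing an inlier.

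## 6 Proofs of Theorems 1–4

### 6.1 Roadmap of the Proof

Step 1 expands the objective around the cluster means and proves Theorem 1. Step 2 proves Theorem 2 by testing dual feasibility on a vector supported on the outliers and their neighbors. Step 3 identifies the solution above the threshold in a weighted $\ell_2$ sense, which gives Theorem 3. In that solution the neighbors of the outliers move by only $O(\varepsilon)$. Step 4 shows that a node with order $H$ such neighbors moves by a constant, and that these nodes in turn control the targets $U$.

We always have $m=o(\Delta)$, and we work on the event of Lemma 5. Call $x\in[0,1]^{N\times r}$ a *membership matrix* if its row $x_i$ equals $e_{a(i)}$ for each inlier $i$. Let $x^0$ be the one whose outlier rows vanish. Lemma 6 states that, for $\sigma\in[-1,2]$ and every membership matrix,
$$(Mx)_{ib}=\theta_i\Delta\big(\sigma-\mathbf 1\{b\ne a(i)\}+o(1)\big),\qquad i\in\mathcal I.\tag{6.1}$$

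Write a feasible $X$ as $X_{jk}=\langle v_j,v_k\rangle$, and put $F_j=\sum_kM_{jk}v_k$. Let $\mathcal K$ be the cone of nonnegative combinations of the $v_k$.

**Lemma 1.** *If $X$ solves (3.1), there are numbers $D_j\ge\phi_j$ with the following properties.*

*(a) $\langle F_j,v\rangle\le D_j\langle v_j,v\rangle$ for all $v\in\mathcal K$, with equality for $v=v_j$.*

*(b) If $D_j>\phi_j$, then $\|v_j\|=1$.*

*(c) $z^TMz\le\sum_jD_jz_j^2$ for all $z\ge0$.*

*(d) If $\|v_j\|=\|v_k\|=1$, $D_j\ge s_j>0$ and $D_k\ge s_k>0$, then $\|v_j-v_k\|\le\|F_j/s_j-F_k/s_k\|$.*

*Proof.* Given $X\succeq0$, the constraint $X\le J$ is equivalent to $X_{jj}\le1$ for all $j$. The matrix $(I+J)/4$ is strictly feasible. Strong duality therefore gives $D\ge\phi$ satisfying (b), and a symmetric $\Psi\ge0$ with $\Psi_{jk}X_{jk}=0$, such that
$$\Lambda=\operatorname{diag}(D)-M-\Psi\succeq0,\qquad\Lambda X=0.$$
This implies (c). It also gives $\langle F_j,v_k\rangle=D_jX_{jk}-(\Psi X)_{jk}$. The entry $(\Psi X)_{jk}$ is nonnegative and vanishes for $k=j$, which proves (a).

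For (d), part (a) gives
$$\langle F_j/s_j,\,v_j-v_k\rangle\ge1-X_{jk}=\tfrac12\|v_j-v_k\|^2.$$
Add the same inequality with $j$ and $k$ exchanged, and apply Cauchy–Schwarz. ∎

### 6.2 Step 1: Expansion around the Cluster Means

For feasible $X$, let $\mu_a=G^{-1}\sum_{i\in C_a}\theta_iv_i\in\mathcal K$ and $\Gamma_{ab}=\langle\mu_a,\mu_b\rangle$. For inliers let $y_i=v_i-\mu_{a(i)}$. Define
$$E=\sum_{i\in\mathcal I}\theta_i\|y_i\|^2,\qquad\psi=\sum_{i\in\mathcal I}\theta_i(1-\|v_i\|^2),\qquad\chi=\sum_{a\ne b}\Gamma_{ab}.$$
These quantities are nonnegative, and $X$ is exact if and only if all three vanish. Also,
$$E+\psi=G\sum_a(1-\Gamma_{aa}).\tag{6.2}$$

Given a membership matrix $x$, put $g=Qx$. For every node $j$, set $y_j=v_j-\sum_ax_{ja}\mu_a$ and
$$R_j=2\sum_bg_{jb}\langle v_j,\mu_b\rangle-\sum_{a,b}x_{ja}g_{jb}\Gamma_{ab}-\sum_bx_{jb}g_{jb}.$$

**Lemma 2.** *Fix $0\le\tau<\sigma<1$, and suppose $\phi_i\le(\tau+o(1))\theta_i\Delta$ for all inliers. Then*
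$$\begin{aligned}\langle Q,X-xx^T\rangle\le{}&-(\sigma-o(1))\Delta E-c\Delta(\psi+G\chi)+2\sum_{i,o}Z_{io}\langle y_i,y_o\rangle\\&+\sum_{o,o'}W_{oo'}\langle y_o,y_{o'}\rangle-\sum_o\phi_o\|y_o\|^2+\sum_oR_o.\end{aligned}$$

*Proof.* Expanding $\langle y_j,y_k\rangle$ gives the identity
$$\langle Q,X-xx^T\rangle=\sum_{j,k}Q_{jk}\langle y_j,y_k\rangle+\sum_jR_j.\tag{6.3}$$
Suppose that a row of $g$ has the form
$$g_j=\xi_jx_j-\beta_j,\quad\text{with}\quad\xi_j\ge0,\quad\beta_j\ge0,\quad x_{jb}\beta_{jb}=0,\quad\xi_j(1-\|x_j\|^2)=0.\tag{6.4}$$
Substituting, we get
$$R_j=-\xi_j\big(\|y_j\|^2+1-\|v_j\|^2\big)-2\sum_b\beta_{jb}\langle v_j,\mu_b\rangle+\sum_{a\ne b}x_{ja}\beta_{jb}\Gamma_{ab}.\tag{6.5}$$

By (6.1), every inlier satisfies (6.4), with
$$\xi_i+\phi_i=(\sigma+o(1))\theta_i\Delta,\qquad\beta_{ib}=(1-\sigma+o(1))\theta_i\Delta\quad(b\ne a(i)).$$
In particular $\xi_i\ge c\theta_i\Delta$. Since $\langle v_i,\mu_b\rangle\ge0$, summing (6.5) yields
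$$\sum_{i\in\mathcal I}\big(R_i-\phi_i\|y_i\|^2\big)\le-(\sigma-o(1))\Delta E-c\Delta(\psi+G\chi).$$

In the quadratic term of (6.3), the contribution of $-\lambda dd^T$ is nonpositive. Since $\sum_{i\in C_a}\theta_iy_i=0$, we have $\sum_{i,j}P_{ij}\langle y_i,y_j\rangle=0$. By Lemma 5(b), the contribution of $K$ is therefore $o(\Delta)E$. The remaining terms appear in the statement. ∎

**Proof of Theorem 1.** By Lemma 5(a), $d_i^*=(1+o(1))\theta_iH$ for inliers. In (3.3), the outliers contribute at most $\bar\theta m\le(\bar\theta\varepsilon)^2H=o(H)$ to the first entry of the maximum. Together with Lemma 5(c), this shows that both penalties satisfy $\phi_i=(\tau+o(1))\theta_i\Delta$. Hence Lemma 2 applies.

Following Cai and Li and QCM, we choose the outlier rows by an auxiliary problem. Let $x$ maximize $\langle Q,xx^T\rangle$ over membership matrices with $\|x_o\|\le1$ for all $o$. Then $xx^T$ is feasible for (3.1). The first-order condition for the row $x_o$ is (6.4). If $\beta_{ob}>0$, then $x_{ob}=0$, so by (6.13),
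$$\beta_{ob}=-g_{ob}\le\lambda d_o\sum_jd_jx_{jb}=O(N/r)=O(G).$$
Thus (6.5) gives $\sum_oR_o\le O(mG)\chi=o(\Delta)G\chi$.

Put $\sigma'=(1-\eta/2)\sigma$ and $\omega_o=\sum_iZ_{io}/\theta_i$. For each edge between an inlier and an outlier, use
$$2\langle y_i,y_o\rangle\le\frac{\sigma'\theta_i\Delta}{m}\|y_i\|^2+\frac{m}{\sigma'\theta_i\Delta}\|y_o\|^2.$$
Since $\|W\|\le m$, Lemma 2 gives
$$\langle Q,X-xx^T\rangle\le-c\Delta(E+\psi+G\chi)+\sum_o\Big(\frac{m\omega_o}{\sigma'\Delta}+m-\phi_o\Big)\|y_o\|^2.$$
In case (a), $\phi_o\ge\tau\varepsilon\omega_o$. In case (b), $\phi_o\ge(1-o(1))\tau\varepsilon\bar\theta\omega_o$. In both cases,
$$\frac{m\omega_o}{\sigma'\Delta}\le\Big(\frac{1-\eta}{1-\eta/2}+o(1)\Big)\phi_o.$$
Also $m=o(\phi_o)$, because $\phi_o\ge\tau\Delta$. The sum over $o$ is therefore nonpositive. For an optimal $X$ the left side is nonnegative, so $E=\psi=\chi=0$. ∎

### 6.3 Step 2: Outliers That Imitate an Inlier

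Suppose that a solution $X$ is exact. The $\mu_a$ are then orthonormal, and $x_{jb}=\langle v_j,\mu_b\rangle$ is a membership matrix with $(Mx)_{jb}=\langle F_j,\mu_b\rangle$. For inliers, Lemma 1(a) gives
$$(Mx)_{i,a(i)}=D_i\ge0,\qquad(Mx)_{ib}\le0\quad(b\ne a(i)).$$
For fixed $x$, the entries of $Mx$ are nondecreasing in $\sigma$. Applying (6.1) at $\sigma=-1$ and $\sigma=2$ excludes all $\sigma\notin[-1,2]$. Applying it at $\sigma$ itself then gives
$$-o(1)\le\sigma\le1+o(1),\qquad\phi_i\le D_i=(\sigma+o(1))\theta_i\Delta.\tag{6.6}$$

**Lemma 3.** *Let $\theta_h=1$, and let $S\subseteq\mathcal I\setminus\{h\}$ satisfy $|S\cap C_b|=e(h,C_b)$ for all $b$. Suppose that $\omega:=\sum_{j\in S}1/\theta_j\ge H/(2\bar\theta)$ and $1\le m=O(\bar d\varepsilon^2)$. Give every outlier the neighborhood $S$, and suppose $\phi_o=\phi_h$. If some solution is exact, then $m\omega\le(1+o(1))\Delta^2$.*

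*Proof.* Exactness and the choice of $S$ give $F_o=F_h$. If $D_o>\phi_o$, then Lemma 1(a,b) gives $D_o=\langle F_h,v_o\rangle\le D_h$. Otherwise $D_o=\phi_h\le D_h$. Hence $D_o\le(1+o(1))\Delta$ by (6.6).

Let $t=\sqrt{m/\omega}$. Set $z_o=1$, $z_j=t/\theta_j$ for $j\in S$, and $z_j=0$ elsewhere. Then
$$\sum_jD_jz_j^2\le(1+o(1))\Delta(m+t^2\omega)=(2+o(1))\Delta m.$$
By Lemma 5(b),
$$z^TAz\ge2mt\omega+qt^2|S|^2-o(\Delta m).$$

Next, $d^Tz=H(1+o(\varepsilon))(t|S|+m)$. We have $\lambda H^2=q+O(p-q)$ by (6.6), and $p\varepsilon\le p-q$. The inequality $(a+b)^2\le(1+\varepsilon)a^2+(1+1/\varepsilon)b^2$ therefore gives
$$\lambda(d^Tz)^2\le qt^2|S|^2+O\big((p-q)t^2|S|^2+pm^2/\varepsilon\big).$$
Both error terms are $o(\Delta m)$ by (A), since
$$(p-q)t^2|S|^2=\Delta m\frac{|S|^2}{G\omega}=O\Big(\Delta m\frac{rH}{n}\Big),\qquad\frac{pm^2}{\varepsilon}=O(p\bar\theta\,\Delta m).$$
Lemma 1(c) now reads $2m\sqrt{m\omega}\le(2+o(1))\Delta m$. ∎

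**Proof of Theorem 2.** Fix $h$ with $\theta_h=1$.

For (a), form $S$ from nodes of weight at most $1+\eta/2$. This is possible by (L) and $H=o(n/r)$. The outliers have the same degree as $h$, and $\omega\ge(1-o(1))H/(1+\eta/2)$.

For (b), let $S$ be the neighborhood of $h$. Then $\omega=(1+o(1))H/\bar\theta$ by Lemma 5(c).

In both cases $\phi_o=\phi_h$ and $m\omega\ge(1+c)\Delta^2$. By Lemma 3, no solution is exact. ∎

### 6.4 Step 3: The Solution above the Threshold

The next lemma is proved in Appendix A.

**Lemma 4.** *Assume (B), and let $m\asymp\varepsilon\Delta$. Give every outlier the same neighborhood $S\subseteq\mathcal I$, where*
$$(1-o(1))H\le|S|=o(\varepsilon n),\qquad|S\cap C_b|=|S|\big(B_{1b}G/H+o(\varepsilon)\big).$$
*Let $\omega=\sum_{j\in S}1/\theta_j$ and $\kappa=m\omega/(\sigma\Delta\varepsilon|S|)$, and suppose $\kappa\ge\sigma+c$. Put $c_*=\sigma/\kappa$ and $s_*=\sqrt{1-c_*^2}$.*

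*Let $X$ solve (3.1) with a moderate penalty, and let $u=m^{-1}\sum_ov_o\in\mathcal K$. Then $\Gamma=I+o(1)$, and there is a vector $w$ such that*
$$u=c_*\mu_1+w+o(1),\qquad\|w\|=s_*+o(1),\qquad\langle w,\mu_b\rangle=o(1).\tag{6.7}$$
*For some $\sigma'=\sigma-o(1)$, the inliers satisfy*
$$y_j=\frac{m\mathbf 1\{j\in S\}}{\sigma'\Delta\theta_j}\,w+\delta_j,\qquad\sum_{j\in\mathcal I}\theta_j\|\delta_j\|^2=o(\varepsilon^2|S|),\tag{6.8}$$
$$F_i=\theta_i\Delta\Big(\mu_{a(i)}-(1-\sigma)\sum_b\mu_b+o(1)\Big)+\sum_jK_{ij}y_j.\tag{6.9}$$

**Proof of Theorem 3.** Number the clusters so that $h\in C_1$, and let $S$ be the neighborhood of $h$. By Lemma 5, Lemma 4 applies with $\kappa=\rho/\sigma+o(1)$.

By Cauchy–Schwarz, $\sum_{j\in S}\|\delta_j\|=o(\varepsilon|S|)=o(\Delta)$. Hence (6.7)–(6.9) give $\langle F_h,\mu_1\rangle=(\sigma+o(1))\Delta$. The nodes $h$ and $o$ have identical rows in $M$, so $F_o=F_h$.

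Lemma 1(a) with $v=\mu_1$ shows that $D_h$ and $D_o$ are at least $(\sigma-o(1))\Delta$, which exceeds $\phi_h=\phi_o$. By Lemma 1(b,d), $v_o=v_h$ for all $o$. Therefore $\langle v_h,\mu_1\rangle=\langle u,\mu_1\rangle=\sigma^2/\rho+o(1)$. ∎

### 6.5 Step 4: Proof of Theorem 4

#### 6.5.1 Construction of the outliers

Let $\eta=\min\{1,(\rho/\sigma^2-1)/2\}$, and let $L$ be the set of inliers of weight at most $1+\eta$. Let $\zeta\in(0,1/2)$ be a small constant, chosen at the end. By (B), there is a constant $\Theta$ such that the nodes heavier than $\Theta$ have total weight at most $\zeta G$. Define
$$T_0=\{t\in\mathcal I\setminus U:\theta_t\le\Theta\},\qquad T=\{t\in T_0:e(t,U)\ge1\}.$$
By Lemma 5(a), $|T|\le2H\theta(U)$, and $T$ has at most $4\Theta H^2\theta(U)$ neighbors.

Choose any integer $s$ between $8r\Theta H^2\theta(U)$ and twice this number. Let $S\subseteq L$ be a set of size $s$ that contains all neighbors of $T$ in $L$ and satisfies $|S\cap C_b|=sB_{1b}G/H+O(1)$. Such a set exists by (L), because $s=o(\varepsilon n)$ and $B_{1b}G/H\to1/r$. The sets $S$, $T$ and $U$ need not be pairwise disjoint.

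Give every outlier the neighborhood $S$. Then $\kappa\ge\rho/((1+\eta)\sigma)>\sigma$, so Lemma 4 applies.

#### 6.5.2 Three estimates on the inlier graph

The sets $L$ and $T_0$ are deterministic, and $e(i,T\cap C_b)=e(i,T_0\cap C_b)$ for $i\in U$. Bernstein's inequality and a union bound give, with high probability,
$$\sum_{j\in L}\frac{K_{tj}}{\theta_j}=(1+o(1))\theta_tq|L|\quad(t\in\mathcal I),\qquad e(i,T\cap C_b)\ge(1-\zeta-o(1))\frac{\theta_iH}{r}\quad(i\in U).\tag{6.10}$$

Let $n_j=\sum_{t\in T_0\setminus\{j\}}e(t,U)K_{tj}$ for $j\in\mathcal I$. We claim that
$$\mathbb E\sum_jn_j^2/\theta_j=O(H^2\theta(U)).\tag{6.11}$$
For fixed $j$, the summands of $n_j$ depend on disjoint sets of edges, so they are independent. Also $\mathbb E\,e(t,U)=O(p\theta(U))=o(1)$.

If $j\in U$, each summand equals $K_{tj}(1+e(t,U\setminus\{j\}))$. Its first two moments are $O(p\theta_j)$, so $\mathbb En_j^2=O(H^2\theta_j^2)$. These nodes contribute $O(H^2\theta(U))$ to (6.11).

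If $j\notin U$, the first two moments are $O(p^2\theta_j\theta(U))$, so
$$\mathbb En_j^2/\theta_j=O\big(pH\theta(U)+p^2H^2\theta_j\theta(U)^2\big).$$
These nodes contribute $O(H^2\theta(U)(1+pH\theta(U)))$. Since $pH\theta(U)=o(1)$, (6.11) follows.

By Cauchy–Schwarz, (6.8), (6.11) and Markov's inequality, there is a deterministic sequence $b_n\to0$ such that, with high probability,
$$\sum_{t\in T}e(t,U)\sum_jK_{tj}\|\delta_j\|=\sum_jn_j\|\delta_j\|\le b_n^3\Delta H\theta(U).$$
Call $t\in T$ *good* if $\sum_jK_{tj}\|\delta_j\|\le b_n\Delta$, and *bad* otherwise. At most $b_n^2H\theta(U)$ edges join $U$ to bad nodes. Let $U'$ consist of the nodes $i\in U$ with at most $b_n\theta_iH$ bad neighbors. Then $\theta(U\setminus U')\le b_n\theta(U)$. In particular $U'$ is nonempty, so by (6.10) every cluster contains a good node.

#### 6.5.3 The nodes of $T$ move by a constant

Let $t\in C_b$ be good. Its neighbors in $S$ are exactly its neighbors in $L$. By (6.8)–(6.10),
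$$F_t=\theta_t\Delta(f_b+o(1)),\qquad f_b=\mu_b-(1-\sigma)\sum_a\mu_a+\gamma w,\qquad\gamma=\frac{mq|L|}{\sigma\Delta^2}\asymp1.$$
Lemma 1(a) with $v=\mu_b$ gives $D_t\ge(\sigma-o(1))\theta_t\Delta>\phi_t$. Let $\nu_b$ be the vector of one good node in $C_b$. By Lemma 1(b,d), $\|\nu_b\|=1$ and $v_t=\nu_b+o(1)$ for every good $t\in C_b$. The equality in Lemma 1(a) gives $D_t=\theta_t\Delta(\langle f_b,\nu_b\rangle+o(1))$.

Since $\langle\nu_b,\mu_a\rangle\ge0$ for all $a$, we have
$$\sigma-o(1)\le\langle f_b,\nu_b\rangle\le\sigma\langle\nu_b,\mu_b\rangle+\gamma\langle\nu_b,w\rangle.$$
Consequently
$$\gamma\langle\nu_b,w\rangle\ge\tfrac\sigma2\|\nu_b-\mu_b\|^2-o(1).\tag{6.12}$$

Now take $b=1$ and apply Lemma 1(a) with $v=u$. By (6.7),
$$\sigma c_*+\gamma s_*^2-o(1)\le\langle f_1,\nu_1\rangle\langle\nu_1,u\rangle\le\sigma c_*+2\|f_1\|\,\|\nu_1-\mu_1\|+o(1).$$
The second inequality follows by replacing $\nu_1$ with $\mu_1$ in both factors. Hence $\|\nu_1-\mu_1\|$ is bounded away from zero.

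Let $\bar\nu$ and $\bar\mu$ be the averages of the $\nu_b$ and of the $\mu_b$, and put $f=\bar\nu-\bar\mu$. Averaging (6.12) over $b$ shows that $\langle f,w\rangle$ is bounded away from zero. Thus $\|f\|\ge c_1$ for a constant $c_1>0$. This constant does not depend on $\zeta$, because the bounds on $\gamma$ and $s_*$ do not.

The $\nu_b$ are unit vectors with nonnegative inner products, so $\|\bar\nu\|^2\ge1/r=\|\bar\mu\|^2+o(1)$. Therefore
$$\langle f,\bar\nu\rangle=\tfrac12\big(\|f\|^2+\|\bar\nu\|^2-\|\bar\mu\|^2\big)\ge c_1^2/2-o(1).$$

#### 6.5.4 Concluding the proof

Let $i\in U'$. In each cluster $C_b$, the number of its good neighbors lies between $(1-\zeta-o(1))\theta_iH/r$ and $(1+o(1))\theta_iH/r$. Each of them has $y_t=\nu_b-\mu_b+o(1)$. There are at most $(\zeta+o(1))\theta_iH$ other inlier neighbors, and each has $\|y_j\|\le2$. Since $\Delta=o(H)$, (6.9) gives
$$\Big\|\frac{F_i}{\theta_iH}-f\Big\|\le5\zeta.$$
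The vector $f$ does not depend on the cluster of $i$.

For small $\zeta$, Lemma 1(a) with $v=\bar\nu$ gives $D_i\ge c_1^2\theta_iH/4>\phi_i$. By Lemma 1(b,d), the vectors $v_i$ for $i\in U'$ have unit length and pairwise distances at most $40\zeta/c_1^2$. Choosing $\zeta$ so that this is at most $\iota$ proves the first assertion.

For the second assertion, let $\rho\ge3$, so that $\eta=1$. Then $\gamma\asymp\rho$ and $c_*=O(1/\rho)$, with constants independent of $\rho$ and $\zeta$. Hence $\|f_b/\gamma-u\|=O(1/\rho)$. Lemma 1(a) gives $\langle f_b,u\rangle\le\|f_b\|\langle\nu_b,u\rangle+o(1)$, and so $\|\nu_b-u\|=O(\rho^{-1/2})$. It follows that
$$F_i/(\theta_iH)=u-\bar\mu+O(\rho^{-1/2}+\zeta),\qquad i\in U'.$$
The inequality $\langle F_i,v_i\rangle=D_i\ge\langle F_i,u\rangle$ now yields
$$\langle u,v_i\rangle-\langle\bar\mu,v_i\rangle\ge1-O(\rho^{-1/2}+\zeta).$$
Since $\langle u,v_i\rangle\le1$, we get $\langle v_i,\mu_b\rangle\le r\langle v_i,\bar\mu\rangle=O(\rho^{-1/2}+\zeta)$. This is at most $\iota$ for large $\rho$ and small $\zeta$. ∎

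### 6.6 Technical Lemmas

We use the matrix Bernstein inequality (Tropp, 2012). If $Y_k$ are independent centered symmetric $n\times n$ matrices with $\|Y_k\|\le1$ and $\|\sum_k\mathbb EY_k^2\|\le V$, then
$$\mathbb P\Big(\Big\|\sum_kY_k\Big\|\ge t\Big)\le2n\exp\Big(-\frac{t^2}{2V+2t/3}\Big).$$
The scalar inequality is the one-dimensional case. The matrix $P$ includes its diagonal entries $P_{ii}=\theta_i^2p\le1$.

**Lemma 5.** *With high probability, the following hold for all inliers $i$, all $b$, and all $z\in\mathbb R^n$.*

*(a) $e(i,C_b)=\theta_i(B_{a(i)b}G+o(\Delta))$ and $e(i,\mathcal I)=\theta_i(H+o(\Delta))$.*

*(b) $|z^T(K-P)z|\le o(\Delta)\sum_j\theta_jz_j^2$.*

*(c) $\sum_jK_{ij}/\theta_j=(1+o(1))\theta_iH/\bar\theta$.*

*Proof.* By (A), $\sqrt{H\log n}+\log n=o(\Delta)$. The sums in (a) have variance at most $\theta_iH$, and their means are within $1$ of the stated main terms. Bernstein's inequality and a union bound give (a).

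For (b), apply the matrix inequality to the matrix with off-diagonal entries $(K_{ij}-P_{ij})/\sqrt{\theta_i\theta_j}$. Its variance parameter is at most $\max_i\sum_jB_{a(i)a(j)}\le H$. The omitted diagonal has norm at most $1$.

The sum in (c) has terms in $[0,1]$ and mean $\theta_i(nq+(p-q)|C_{a(i)}|)-O(1)$. Here $nq=(H-\Delta)/\bar\theta$ and $(p-q)|C_a|\le\Delta=o(H/\bar\theta)$. Since $\log n=o(H/\bar\theta)$, Bernstein's inequality gives (c). ∎

**Lemma 6.** *On this event, if $m=o(\Delta)$ and $\sigma\in[-1,2]$, then (6.1) holds for every membership matrix $x$.*

*Proof.* For inliers, $d_i=\theta_iH(1+o(\varepsilon))$ and $(Ax)_{ib}=\theta_i(B_{a(i)b}G+o(\Delta))$. The outliers have total degree at most $mN\le2mrG=o(r\varepsilon GH)$. Hence
$$\sum_jd_jx_{jb}=GH(1+o(r\varepsilon)).\tag{6.13}$$
Since $|\lambda|H^2G\le2pG=O(H/r)$, we obtain
$$\lambda d_i\sum_jd_jx_{jb}=\theta_i(pG-\sigma\Delta+o(\Delta)).$$
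Subtracting this from $(Ax)_{ib}$ gives (6.1). ∎

## Appendix A: Proof of Lemma 4

We bound the optimal value from above and below, and compare the two bounds. Let $X^0=x^0(x^0)^T$ and $\mathcal U=m\varepsilon|S|\asymp\varepsilon^2\Delta|S|$. The outliers have a common penalty $\tau_0\varepsilon|S|$ with $0\le\tau_0\le\tau+o(1)$. By (6.13) and the assumption on $S$,
$$(Mx^0)_{ob}=\varepsilon|S|\big(\sigma-\mathbf 1\{b\ne1\}+o(1)\big).\tag{A.1}$$

**Upper bound.** Put $u_b=\langle u,\mu_b\rangle\in[0,1]$ and $w=u-\sum_bu_b\mu_b$. Apply Lemma 2 with $x=x^0$, so that $y_o=v_o$. We have $W=0$, and
$$\sum_o\phi_o\|v_o\|^2\ge\tau_0\,\mathcal U\|u\|^2,\qquad\sum_oR_o\le\mathcal U(2\sigma u_1+o(1)).$$
The cross term equals
$$2m\sum_{j\in S}\langle y_j,w\rangle+2m\sum_{j\in S}\sum_bu_b\langle y_j,\mu_b\rangle.$$
We have $\langle y_j,\mu_b\rangle\le\langle v_j,\mu_b\rangle$ for $b\ne a(j)$, and $\langle y_j,\mu_b\rangle\le1-\Gamma_{bb}$ for $b=a(j)$. By (6.2) and $|S|\le G$, the second sum is at most $2m(G\chi+E+\psi)$. Since $m=o(\Delta)$, the negative terms of Lemma 2 absorb it.

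Let $-\sigma'\Delta$ be the resulting coefficient of $E$, and define $\delta_j$ by the first equation in (6.8). Completing the square gives
$$\begin{aligned}\langle Q,X-X^0\rangle\le{}&-\sigma'\Delta\sum_j\theta_j\|\delta_j\|^2-c\Delta(\psi+G\chi)\\&+\mathcal U\big(\kappa\|w\|^2+2\sigma u_1-\tau_0\|u\|^2+o(1)\big).\end{aligned}\tag{A.2}$$
The left side is nonnegative, and $\kappa$ and $\|w\|$ are bounded. Thus $\psi$, $G\chi$ and $\sum_j\theta_j\|\delta_j\|^2$ are $O(\varepsilon^2|S|)$, and hence so is $E$. By (6.2), $\Gamma=I+o(1)$. It follows that
$$\langle w,\mu_b\rangle=o(1),\qquad\|w\|^2=\|u\|^2-\sum_bu_b^2+o(1).$$
Up to $o(1)$, the last bracket in (A.2) therefore equals
$$(\kappa-\tau_0+\sigma c_*)-(\kappa-\tau_0)(1-\|u\|^2)-\kappa(u_1-c_*)^2-\kappa\sum_{b\ne1}u_b^2.\tag{A.3}$$

**Lower bound.** Let $e_0,\dots,e_r$ be the standard basis of $\mathbb R^{r+1}$, and let $t_j=ms_*/(\sigma\Delta\theta_j)=O(\varepsilon)$. Assign unit vectors as follows:

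- $c_*e_1+s_*e_0$ to each outlier;
- $\sqrt{1-t_j^2}\,e_{a(j)}+t_je_0$ to each $j\in S$;
- $e_{a(j)}$ to every other inlier.

Their Gram matrix $X^1$ is feasible. Write their $b$-th coordinates as $x^0_{\cdot b}+z^b$, with $x^0_{\cdot0}=0$. Then
$$\langle Q,X^1-X^0\rangle=2\sum_{b\ge1}(z^b)^TMx^0_{\cdot b}+\sum_{b\ge0}(z^b)^TMz^b-\tau_0\,\mathcal U.$$
For $j\in S$ we have $z_j^{a(j)}=-(1+o(1))t_j^2/2$, and $\sigma\Delta\sum_{j\in S}\theta_jt_j^2=\kappa s_*^2\,\mathcal U$. By (6.1) and (A.1), the first term is $\mathcal U(2\sigma c_*-\kappa s_*^2+o(1))$. Next,
$$(z^0)^TAz^0\ge2ms_*\sum_{j\in S}t_j=2\kappa s_*^2\,\mathcal U,\qquad(z^b)^TAz^b\ge-O(m\varepsilon^2|S|)=-o(\mathcal U)\quad(b\ge1).$$
Finally, $|d^Tz^b|=O(\Delta|S|)$ for all $b$. Since $|S|=o(\varepsilon n)$, this gives $\lambda(d^Tz^b)^2=O(p\varepsilon^2|S|^2)=o(\mathcal U)$. Using $\kappa s_*^2=\kappa-\sigma c_*$, we obtain
$$\langle Q,X^1-X^0\rangle\ge\mathcal U\big(\kappa-\tau_0+\sigma c_*-o(1)\big).$$

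**Comparison.** Since $X$ is optimal and $\kappa-\tau_0\ge c$, the last bound together with (A.2) and (A.3) forces
$$\|u\|=1-o(1),\qquad u_b=c_*\mathbf 1\{b=1\}+o(1),\qquad\sum_j\theta_j\|\delta_j\|^2=o(\mathcal U/\Delta).$$
This proves (6.7) and (6.8).

For (6.9), write
$$F_i=\sum_b(Mx^0)_{ib}\mu_b+\sum_jK_{ij}y_j+\sum_oZ_{io}v_o-\lambda d_i\Big(\sum_{j\in\mathcal I}d_jy_j+m|S|u\Big).$$
The third term has norm at most $m=o(\Delta)$. In the fourth, $\sum_jd_jy_j=\sum_j(d_j-\theta_jH)y_j=o(\Delta G)$ and $m|S|=o(\Delta G)$, while $\lambda d_i=O(\theta_i/G)$. Applying (6.1) to the first term gives (6.9). ∎

## Appendix B: Proof of Proposition 5

Let $X$ be feasible for the strengthened program, and put $\ell=\sum_{a,b}|\Gamma_{ab}-I_{ab}|$. By (6.2), $G\ell=E+\psi+G\chi$. Apply Lemma 2, with $x=x^0$, to the matrix obtained from $X$ by setting its outlier rows and columns to zero. This gives
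$$\sum_{i,j\in\mathcal I}M_{ij}\big(X_{ij}-\mathbf 1\{a(i)=a(j)\}\big)\le-c\Delta G\ell.\tag{B.1}$$

Let $Y$ be the Gram matrix of $\mu_1,\dots,\mu_r$ and the $v_o$. By averaging, $Y$ satisfies the triangle inequalities on distinct triples. Replace its block $\Gamma$ by $I$ to obtain $Y'$. The matrix $(Y'+\ell I)/(1+\ell)$ is positive semidefinite and nonnegative, has unit diagonal, and satisfies all triangle inequalities. Repeating its $a$-th row and column for every node of $C_a$ gives a feasible exact matrix $X'$.

The triangle inequalities give $|X_{io}-X_{jo}|\le1-X_{ij}$. Averaging over $j\in C_{a(i)}$ and using the definition of $X'$, we find
$$|X'_{io}-X_{io}|\le\ell+1-\langle v_i,\mu_{a(i)}\rangle,\qquad|X'_{oo'}-X_{oo'}|\le\ell.$$
Moreover, $|M_{io}|=O(\theta_i)$, $|M_{oo'}|=O(N/H)$, and $\sum_i\theta_i(1-\langle v_i,\mu_{a(i)}\rangle)\le G\ell$. The entries involving outliers therefore change the objective by $O(mG\ell)=o(\Delta)G\ell$. By (B.1), $X'$ is strictly better than $X$ unless $\ell=0$, in which case $X$ is exact. ∎
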